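# RaSE Screening without Covering the Signals: Upper and Lower Bounds over All Subspace Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace ensemble (RaSE) screening draws groups of random subsets of at most $D$ of the $p$ predictors, keeps the best subset of each group under a chosen criterion, and ranks the predictors by how often they are kept. If a signal is visible only within a set of $d$ predictors, the known guarantee requires order $(p/D)^d$ subsets, so that some of them cover that set. We study how far a better criterion can lower this number.

Consider models with independent noise predictors and a bounded number of signals of fixed strength, each detectable either marginally or together with at most $d-1$ marginal signals. For fixed $d$ and $3\le D=o(p)$, we construct a criterion with which RaSE, without iteration, is rank consistent from $O(\log p)$ observations and $p^2/D$ subsets, up to logarithmic factors. The subsets need not cover the signals, and $D$ may be smaller than $d$. For an example in this class with $D\ge d$, the optimal number of subsets over all criteria is $\min\{(p/D)^d,\,p^2/D\}$, up to logarithmic factors. For a pure $d$-way interaction, and for a staircase of length $d$ with small coefficients, no criterion improves the order $(p/D)^d$. The lower bounds concern non-iterative RaSE retaining $o(p)$ predictors. They hold for every sample size and use no oracle model or complexity assumption.

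*Keywords:* Variable screening; Random subspace method; Rank consistency; Detection complexity; Interaction; Lower bound

## 1 Introduction

Variable screening reduces a very large set of predictors to a short list that contains all the signals. The usual methods score one predictor at a time, for instance by correlation (Fan and Lv, 2008) or distance correlation (Li et al., 2012). Such scores cannot find a signal that is marginally independent of the response.

Tian and Feng (2023) addressed this problem with RaSE screening, building on Ho (1998), Cannings and Samworth (2017) and Tian and Feng (2021). RaSE draws $B_1$ groups of $B_2$ random subspaces of size at most $D$. It selects the best subspace in each group and ranks the predictors by their selected proportions. The user is free to choose the criterion. The theory is stated through the *detection complexity* $d$, roughly the size of the smallest set within which a signal becomes visible. Sure screening is established for $B_2\asymp(p/D)^d$, and the conditions for rank consistency are verified for $d=1$ (Propositions 1 and 2 of the arXiv version). To avoid the exponent $d$, the authors introduce an iterative algorithm.

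The rate $(p/D)^d$ is the waiting time for a subspace that covers a given $d$-set. It also appears in Tian and Feng (2021) and in the infinite-sample analysis of random subspace trees by Sutera et al. (2018). Joshi et al. (2024) proved that non-adaptive statistical query algorithms pay the corresponding exponent, which they call the cover exponent. Recent ensemble methods such as that of Liu and Zheng (2026) again rely on adaptive sampling. These results suggest that vanilla RaSE can find an interaction only by covering it. They do not prove this, because RaSE compares subspaces on one common sample, and a comparison can depend on predictors that never appear in the same subspace.

We show that coverage is unnecessary in one natural class of models and unavoidable in two others. Throughout, $d$ is fixed.

First, suppose that the noise predictors are independent and that there are boundedly many signals of fixed strength. Suppose also that each signal is detectable marginally or together with at most $d-1$ marginal signals. This is the kind of model for which one step of iteration was designed. For $3\le D=o(p)$, we give a criterion with which vanilla RaSE is rank consistent using $B_2=\lfloor p/D\rfloor$ and $B_1=p\cdot\mathrm{polylog}(p)$. The power of $p$ does not depend on $d$.

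Second, we prove a matching lower bound over all criteria for an example in this class. With $D\ge d$, its optimal budget $B_1B_2$ is $\min\{(p/D)^d,p^2/D\}$ up to logarithmic factors. The covering rate remains necessary until $B_1$ is nearly $p$.

Third, for a pure $d$-way interaction with $B_1B_2=o((p/D)^d)$, every criterion retains a signal with probability asymptotically no higher than chance. We also identify the best success probability at the critical budget when $B_2\to\infty$.

Finally, a staircase of length $d$ with small coefficients also needs order $(p/D)^d$ subspaces. Hence the first result does not extend to signals that require two steps of iteration.

Section 2 describes the class of criteria and our construction. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 RaSE Screening with a General Criterion

We observe $n$ independent copies of $(\boldsymbol x,y)\in\mathbb R^p\times\mathbb R$, collected in a matrix $X$ and a vector $Y$. The signal set is $S^*\subseteq[p]=\{1,\dots,p\}$. We write $X_S$ for the columns in $S$ and $X_{-a}$ for all columns except $a$.

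### 2.1 Vanilla RaSE screening

Let $\mu$ be the hierarchical uniform distribution. It draws a size uniformly from $\{1,\dots,D\}$ and then a uniform subset of that size. With $q=D/p$, we have $\mu(S\supseteq A)\le q^{|A|}$. For $|A|=d$ we denote this probability by $\pi_d$, and $\pi_d\asymp q^d$ when $D\ge d$.

RaSE draws $B_1$ groups of $B_2$ candidates independently from $\mu$. The *winner* of a group is the candidate with the smallest value of $\mathrm{Cr}_n$. The selected proportion $\hat\eta_j$ is the fraction of winners that contain $j$. The output $\hat S$ consists of the $N$ features with the largest proportions. All ties are broken uniformly at random.

**Definition 1.** A *criterion* is a rule $\mathrm{Cr}_n(S)=\phi(S,X_S,Y,\omega)$, where $\phi$ is any measurable real function and $\omega$ is an independent random seed. The seed may be drawn once or afresh at each evaluation.

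This includes BIC, eBIC and the cross-validation error of any learner. The function $\phi$ may depend on the tuning parameters and on the form of the model, and it need not be efficiently computable.

### 2.2 The relay criterion

Let $\kappa(u,v)=\{1+e^{-(u-v)^2}\}/2\in[1/2,1]$. From four independent observations, form

$$\kappa_j=\kappa(x_{1j},x_{2j}),\qquad c_j=\kappa_j-\kappa(x_{1j},x_{4j})-\kappa(x_{3j},x_{2j})+\kappa(x_{3j},x_{4j}),\qquad g_j=c_j\,\kappa(y_1,y_2).$$

Then $|c_j|\le1$ and $|g_j|\le1$. For $j\notin A$, the quantity

$$H_j(A)=\mathrm E\Big[g_j\prod_{a\in A}\kappa_a\Big]$$

is the Hilbert–Schmidt independence criterion (HSIC) between $x_j$ and $(y,\boldsymbol x_A)$ (Gretton et al., 2005). It is nonnegative, and it vanishes exactly when the two are independent.

The criterion has three inputs: an order $d\ge2$, a bound $k$ on the number of signals, and a strength $\tau\in(0,1]$. Set

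$$m=d-1,\qquad \sigma=\tau(2k)^{-m},\qquad \epsilon=\sigma/32,\qquad L=\lceil64\sigma^{-2}\log p\rceil,\qquad \Gamma=1+\sqrt{2D/\epsilon},$$

$$\pi=\mu(1\in S,\ |S|\ge3),\qquad \lambda=\frac{\epsilon B_2\pi}{2mL},\qquad \rho=\frac{\epsilon\lambda^m}{B_2}.$$

Define the levels $v(r,s)=(m+1)(r-1)+s$ for $r\in[L]$ and $0\le s\le m$. The default level $v_\infty=(m+1)L$ lies above all of them.

**Algorithm 1 (Relay criterion).** Input: $S$, $X_S$, $Y$ and a seed $\omega_S$.

1. Split the first $4L$ observations into $L$ blocks of four. Compute $g_j(r)$ and $\kappa_j(r)$ on block $r$ for each $j\in S$. Call $j$ *marked* if $L^{-1}\sum_r g_j(r)>\tau/2$.
2. Let $U_S(r)=\min\{1,\ k^{-1}\sum_{a\in S,\ a\text{ marked}}\kappa_a(r)\}$. Let $G_S(r)$ be $\Gamma^{-1}\sum_{j\in S}g_j(r)$ truncated to $[-1,1]$.
3. If $|S|\le2$, return $v_\infty$. Otherwise use $\omega_S$ to return
   - the *half level* $v(r,s)-\frac12$ with probability $\frac{\epsilon}{mL}U_S(r)$, for $r\in[L]$ and $1\le s\le m$;
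   - the *integer level* $v(r,s)$ with probability $\frac{\rho}{L}2^{-m}\binom ms\{1+(-1)^sG_S(r)\}$, for $r\in[L]$ and $0\le s\le m$;
   - $v_\infty$ with the remaining probability.

The seeds are independent across subspaces and are drawn once. Thus $\mathrm{Cr}_n$ is an ordinary function of $S$ while RaSE runs.

### 2.3 Connections with iterative screening and statistical queries

A candidate at an integer level wins only if no competitor lies below it. The half levels are occupied by subspaces that contain marked features. Hence the chance of winning at $v(r,s)$ decays roughly exponentially in $s\sum_a\kappa_a(r)$, where the sum runs over the marked features of the *whole* data set. The alternating signs in step 3 take an $m$-th difference in $s$. Up to a common shift and scale, the selected proportion of an unmarked feature $j$ therefore approximates

$$\frac1L\sum_{r}g_j(r)\Big(\sum_{a\text{ marked}}\kappa_a(r)\Big)^m.$$

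This is an HSIC statistic between $x_j$ and the response together with the marked features. Two-stage screening with HSIC is known (Balasubramanian et al., 2013). What is new here is that the competition within a group carries out the second stage.

This does not contradict Joshi et al. (2024). A statistical query returns a population mean with adversarial error, whereas Algorithm 1 relies on different subspaces reading the same rows. For the same reason, query lower bounds do not apply to the criteria of Definition 1.

## 3 Theoretical Analysis

All limits are taken as $p\to\infty$, and $n,D,B_1,B_2,N$ may depend on $p$. The parameters $d,k,\tau$ are fixed. In the lower bounds, the unknown signal positions are drawn at random and $\mathrm P$ averages over them. For a criterion that ignores feature labels, those bounds therefore hold for every placement of the signals.

### 3.1 Rank consistency without coverage

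**Assumption 1.** Let $S^*_{[0]}=\{a:H_a(\emptyset)\ge\tau\}$.

(i) We have $1\le|S^*|\le k$. The predictors outside $S^*$ are mutually independent and independent of $(y,\boldsymbol x_{S^*})$.

(ii) Each $j\in S^*\setminus S^*_{[0]}$ satisfies $H_j(A_j)\ge\tau$ for some $A_j\subseteq S^*_{[0]}$ with $|A_j|\le d-1$.

**Remark 1.** The signals may be dependent, and no regression function or moment condition is imposed. The split of $S^*$ parallels the first-step and second-step conditions that Tian and Feng (2023) use for iterative RaSE.

**Theorem 1 (Rank consistency).** Suppose that Assumption 1 holds, $3\le D=o(p)$ and $n\ge4L$. There is a constant $C=C(d,k,\tau)$ such that vanilla RaSE with the relay criterion and

$$B_2=\lfloor p/D\rfloor,\qquad B_1\ge Cp(\log p)^{4d-3}$$

satisfies

$$\mathrm P\Big(\min_{j\in S^*}\hat\eta_j>\max_{j\notin S^*}\hat\eta_j\Big)\to1.$$

In particular, sure screening holds for every $N\ge|S^*|$.

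**Example 1 (One hidden signal).** Let $\boldsymbol x$ be uniform on $\{\pm1\}^p$ and $y\in\{\pm1\}$. Let $K=\{1,\dots,d-1\}$, let $h$ be uniform on $[p]\setminus K$, and set

$$\mathrm E(y\mid\boldsymbol x)=\frac1d\Big(\sum_{a\in K}x_a+x_h\prod_{a\in K}x_a\Big).$$

In any subspace that omits a member of $K$, the signal $x_h$ behaves exactly like a noise predictor. The guarantee of Tian and Feng (2023) therefore needs $D\ge d$ and $B_2\asymp(p/D)^d$. On the other hand, Assumption 1 holds with $k=d$ and with $\tau$ depending only on $d$. Theorem 1 thus finds $h$ with subspaces of size three, however large the fixed order $d$ is.

### 3.2 A matching lower bound

**Assumption 2.** Let $K=\{1,\dots,d-1\}$ with $d\ge2$. A signal $h$ is uniform on $[p]\setminus K$, and for every $a\in K$ the law of $(\boldsymbol x_{-a},y)$ does not depend on $h$.

Example 1 satisfies this assumption. The criterion is allowed to know $K$.

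**Theorem 2.** Suppose that Assumption 2 holds, $N=o(p)$, and

$$B_1B_2\ll(p/D)^d,\qquad B_1\min\{1,\ B_2D/p\}\ll p/\log^3p.$$

Then $\mathrm P(h\in\hat S)\to0$ for every criterion and every sample size.

**Corollary 1 (Optimal budget).** In Example 1, let $\max(d,3)\le D=o(p)$ and $d\le N=o(p)$, and put

$$B^*=\min\{(p/D)^d,\ p^2/D\}.$$

(i) If $B_1B_2\ll B^*/\log^3p$, then $\mathrm P(S^*\subseteq\hat S)\to0$ for every criterion and every $n$.

(ii) There is $C=C(d)$ such that, if $n\ge C\log p$, some deterministic criterion is rank consistent with $B_1B_2\le CB^*(\log p)^{4d-3}$.

**Remark 2.** The default $D=\lfloor\sqrt n\rfloor$ satisfies $D\le\sqrt p$ whenever $n\le p$. In that range, $B^*=(p/D)^2$ for $d=2$ and $B^*=p^2/D$ for every $d\ge3$.

The number of groups plays a role that the earlier theory does not show. For $B_1\ll p/\log^3p$, Theorem 2 says that no criterion improves on the covering rate. Once $B_1$ exceeds $p$ by a logarithmic power, $B_2=\lfloor p/D\rfloor$ suffices.

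### 3.3 Pure interactions and staircases

The relay criterion needs marginal signals. We next show that no criterion beats coverage for a pure interaction.

**Assumption 3.** The predictors are i.i.d., and $S^*$ is a uniformly random set of size $d\ge2$. The marginal laws of the predictors and of $y$ do not depend on $S^*$. Given $S^*$, the response is independent of $\boldsymbol x_{-a}$ for every $a\in S^*$.

**Example 2 (Pure interaction).** Let $\boldsymbol x$ be uniform on $\{\pm1\}^p$, $y\in\{\pm1\}$ and $\mathrm E(y\mid\boldsymbol x)=\beta\prod_{j\in S^*}x_j$, with $\beta\in(0,1]$ fixed. Assumption 3 holds here. It also holds for logistic regression on the product $\prod_{j\in S^*}x_j$ of standard normal predictors.

**Theorem 3.** Suppose that Assumption 3 holds and $B_1\ll(p/D)^d$. Let $h$ be a uniformly chosen element of $S^*$. For every criterion and all $n$, $B_2$ and $N$,

$$\mathrm P(h\in\hat S)\le1-(1-\pi_d)^{B_1B_2}+\frac Np+o(1).$$

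**Remark 3.** The term $1-(1-\pi_d)^{B_1B_2}$ is the probability that some candidate covers $S^*$, and $N/p$ is the success probability of guessing. If $B_1B_2\pi_d\to c\in(0,\infty)$, $B_2\to\infty$ and $N=o(p)$, no criterion has limiting sure screening probability above $1-e^{-c}$. In Example 2 with $n\gg\log p$, this value is attained with $B_1=1$ and $N=D$ (Appendix A.3).

The proof shows that, in the absence of coverage, the selected proportions behave locally like polynomials of degree below $d$ in the columns. It then uses a relative anti-concentration lemma. Relative anti-concentration for Gaussian polynomials is due to Kane (2011), and Diakonikolas et al. (2025) used it for testing lower bounds. Our version holds on arbitrary product spaces. It combines induction on derivatives, as in Diakonikolas et al. (2010), with the antichain argument of Erdős (1945).

The last model is a staircase in the sense of Abbe et al. (2022), called chaining by Sutera et al. (2018).

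**Example 3 (Staircase).** Let $\boldsymbol x$ be uniform on $\{\pm1\}^p$ and $y\in\{\pm1\}$. Let $j_1,\dots,j_d$ be distinct uniformly random indices with $d\ge2$, and set

$$\mathrm E(y\mid\boldsymbol x)=\beta\sum_{l=1}^d x_{j_1}\cdots x_{j_l},\qquad 0<\beta\le2^{-d-1}.$$

**Theorem 4.** In Example 3, if $B_1B_2\ll(p/D)^d$ and $N=o(p)$, then for every criterion and every sample size,

$$\limsup \mathrm P(S^*\subseteq\hat S)\le1-2^{1-d}.$$

**Remark 4.** For $d=3$, the third signal needs a partner that is itself hidden. When $D\le p^{1/2-\delta}$ for some $\delta>0$, its cost $(p/D)^3$ is polynomially larger than $p^2/D$. So the requirement $A_j\subseteq S^*_{[0]}$ in Assumption 1 cannot be relaxed even by one step. For fixed $\beta$, $d\le D=o(p)$ and $n\gg\log p$, the orders in Theorems 3 and 4 are attained in Examples 2 and 3 up to a factor $\log p$ (Appendix A.3).

## 4 Discussion

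Detection complexity does not determine the cost of vanilla RaSE. In each of Examples 1–3, some signal is visible only in a set of $d$ predictors. Yet for $d\ge3$ and fixed $D\ge d$, the optimal budget is $p^{2+o(1)}$ in the first example and $p^{d+o(1)}$ in the other two.

The relay criterion shows what the framework can do, and we do not propose it for practice. It needs the inputs $d,k,\tau$, its constants are large, and a direct two-stage screen is faster. The logarithmic powers in Corollary 1 do not match. Theorem 4 bounds the success probability away from one but does not show that it tends to zero.

Several questions remain open. Our lower bounds concern the non-iterative algorithm with the hierarchical uniform distribution, and we do not know whether Theorem 3 holds for iterative RaSE with arbitrary criteria and large $B_1$. We also do not know whether any standard criterion benefits from the mechanism of Section 2.3. Finally, it would be useful to have a formula for the optimal exponent of a general sparse model.

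## Appendix A: Proofs

"With high probability" (w.h.p.) means with probability tending to one. Constants may depend on any parameter that is fixed as $p\to\infty$.

### A.1 Proof of Theorem 1

For large $p$ we have $q/3\le\pi\le q$, $\ 1/4\le B_2\pi\le1$, $\ \rho\le2\epsilon q$ and $\lambda\asymp1/\log p$.

**Step 1: a good event for the data.** Let $\hat K$ be the set of marked features in $[p]$. For $K'\subseteq S^*$, put $U^{K'}=k^{-1}\sum_{a\in K'}\kappa_a\in[0,1]$.

By Hoeffding's inequality, w.h.p. the block averages of $g_j$ and of $g_j(U^{K'})^m$ are within $\sigma/4$ of their means, for all $j$ and all $K'\subseteq S^*$. These means are zero for $j\notin S^*$. Hence $S^*_{[0]}\subseteq\hat K\subseteq S^*$.

Given the first two observations, the conditional mean of $c_j$ is the centered version of $\kappa$, which is positive semidefinite. So $\mathrm E(g_j\ell)\ge0$ for every bounded positive semidefinite kernel $\ell$ evaluated at those two observations. Let $j\in S^*\setminus S^*_{[0]}$ and $K'\supseteq S^*_{[0]}$. In the expansion

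$$\mathrm E[g_j(U^{K'})^m]=k^{-m}\sum_{a_1,\dots,a_m\in K'}\mathrm E[g_j\kappa_{a_1}\cdots\kappa_{a_m}],$$

every term is nonnegative. Take a tuple that begins with the elements of $A_j$. Each further factor equals $1/2$ plus a positive semidefinite kernel, so this term is at least $2^{-m}H_j(A_j)$. The whole mean is therefore at least $\sigma$.

Write $U=U^{\hat K}$ and $T_j=L^{-1}\sum_rg_j(r)U(r)^m$. We have shown that, w.h.p.,

$$T_j-T_i\ge\sigma/2\qquad\text{for all }j\in S^*\setminus\hat K\text{ and }i\notin S^*.\tag{1}$$

The variables $c_l$, $l\notin S^*$, are independent and centered. By Markov's inequality and $D=o(p)$, w.h.p.

$$\frac1L\sum_r\Big(\sum_{l\notin S^*}c_l(r)\Big)^2\le\frac{p^2}{16D}.$$

From now on, fix data with all these properties.

Let $i\ne j$, and let $S'$ be a uniform subset of $[p]\setminus\{i,j\}$ of any given size at most $D$. Then

$$\mathrm E_{S'}\Big(\sum_{l\in S'}g_l(r)\Big)^2\le D+\frac{D^2}{(p-2)^2}\Big(\Big|\sum_{l\notin S^*}c_l(r)\Big|+k+2\Big)^2.$$

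The average of the right side over $r$ is at most $2D$ for large $p$. For $r$ uniform on $[L]$, Markov's inequality gives

$$\mathrm P_{S',r}\Big(\Big|\sum_{l\in S'}g_l(r)\Big|>\Gamma-1\Big)\le\epsilon.\tag{2}$$

**Step 2: selection probabilities with fresh seeds.** Suppose first that a new seed is drawn at each evaluation. Let $w(v)=\mathrm P(\mathrm{Cr}_n(S)=v)$ and $w_j(v)=\mathrm P(j\in S,\ \mathrm{Cr}_n(S)=v)$. Let $Q(v)$ be the probability that a candidate with value $v$ wins against $B_2-1$ random competitors. The winner contains $j$ with probability

$$\eta_j=B_2\sum_vw_j(v)Q(v).\tag{3}$$

The term $v=v_\infty$ of (3) equals $w_j(v_\infty)w(v_\infty)^{B_2-1}\le q$.

Each half level of block $r$ has mass $\delta_r=\epsilon\pi U(r)/(mL)$. The half levels have total mass at most $\epsilon\pi$, and the integer levels have total mass at most $\rho$. With $b_r=m\sum_{r'<r}\delta_{r'}$, it follows that

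$$\big|Q(v(r,s))-(1-b_r-s\delta_r)^{B_2-1}\big|\le B_2\rho=\epsilon\lambda^m.$$

By the mean value theorem for $m$-th differences, there is $\zeta\in[0,\epsilon\pi]$ such that

$$\sum_{s=0}^m(-1)^s\binom ms(1-b_r-s\delta_r)^{B_2-1}=(B_2-1)\cdots(B_2-m)\,\delta_r^m(1-\zeta)^{B_2-1-m}.$$

Since $B_2\to\infty$ and $B_2\pi\le1$, the right side is $(B_2\delta_r)^m$ times a factor in $[1-2\epsilon,1]$. Also $B_2\delta_r/2=\lambda U(r)$. Therefore

$$\Theta_r:=2^{-m}\sum_{s=0}^m(-1)^s\binom msQ(v(r,s))\quad\text{satisfies}\quad|\Theta_r-\lambda^mU(r)^m|\le3\epsilon\lambda^m.\tag{4}$$

Let $j$ be an unmarked signal and $i\notin S^*$. Subspaces containing both features cancel in $\eta_j-\eta_i$. Pair each remaining subspace $S'\cup\{j\}$ with $S'\cup\{i\}$. The two have the same probability of each half level and of $v_\infty$. Hence

$$\eta_j-\eta_i=B_2\rho\sum_{S'}\mu(S'\cup\{j\})\,\frac1L\sum_r\{G_{S'\cup\{j\}}(r)-G_{S'\cup\{i\}}(r)\}\Theta_r,$$

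where $S'\subseteq[p]\setminus\{i,j\}$ and $|S'|\ge2$. The weights $\mu(S'\cup\{j\})$ sum to at least $\pi(1-q)\ge\pi/2$.

The difference in braces has absolute value at most $2/\Gamma$ and equals $\vartheta\{g_j(r)-g_i(r)\}/\Gamma$ for some $\vartheta\in[0,1]$. By (2), $\vartheta=1$ outside an $\epsilon$ fraction of the weighted pairs $(S',r)$. Together with (1) and (4), this gives

$$\eta_j-\eta_i\ge\frac{\epsilon\lambda^{2m}\pi}{2\Gamma}\Big(\frac\sigma2-8\epsilon\Big)=:\gamma\asymp\frac{q}{\sqrt D\,(\log p)^{2m}}.\tag{5}$$

For any unmarked $j$, we have $\sum_{v\ne v_\infty}w_j(v)\le\epsilon q^2+\rho q\le q^2$. So (3) gives $\eta_j\le2q$.

For marked $a$, the measure $w_a$ gives mass at least $\epsilon\pi/(2k)$ to the half levels. On those levels $Q\ge(1-\epsilon\pi-\rho)^{B_2}\ge1/2$. So $\eta_a\ge\epsilon/(16k)$.

**Step 3: seeds drawn once.** Let $\tilde w,\tilde w_j,\tilde Q,\tilde\eta_j$ be the same quantities given the table of seeds. For $v\ne v_\infty$, both $\tilde w(v)$ and $\tilde w_j(v)$ are sums of independent terms in $[0,\{D\binom p3\}^{-1}]$. Their means are $w(v)\le q$ and $w_j(v)\le q$, and $w_j(v)\le q^2$ if $j$ is unmarked.

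Put $\xi=\{40\log p/(D^3p)\}^{1/2}$. By the Chernoff bound and a union bound over $O(pL)$ sums, w.h.p. all these sums are within $\xi q$ of their means, and those for unmarked $j$ are within $\xi q^2$. The masses at $v_\infty$ are determined by complementation.

Thus $\tilde w$ and $w$ differ by $O(L\xi q)$ in total variation. Consequently $Q(v)$ and $w(v_\infty)^{B_2-1}$ change by $O(L\xi)$. Substituting in (3), with the term $v_\infty$ treated separately, gives

$$|\tilde\eta_j-\eta_j|=O(qL\xi)=o(\gamma)\ \text{ for unmarked }j,\qquad|\tilde\eta_a-\eta_a|=O(L\xi)=o(1)\ \text{ for marked }a.$$

**Step 4: sampling the groups.** Given the data and the seeds, $B_1\hat\eta_j\sim\mathrm{Bin}(B_1,\tilde\eta_j)$. For unmarked $j$, Bernstein's inequality gives

$$\mathrm P(|\hat\eta_j-\tilde\eta_j|>\gamma/4)\le2\exp(-cB_1\gamma^2/q).$$

Since $q/\gamma^2\asymp p(\log p)^{4m}$ and $4m+1=4d-3$, this is at most $2p^{-2}$ for large $C$. By (5), w.h.p. every unmarked signal ranks above every noise feature. The marked features are signals, and their proportions are w.h.p. bounded away from zero. All noise proportions are $O(q)=o(1)$. ∎

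### A.2 Proof of Theorem 2

The following conventions are used in all the lower bounds. We condition on any seed that is drawn once. A *ticket* $t$ consists of a candidate $S_t$, a fresh seed and a uniform tie-breaker, and $\mu$ also denotes its law. Its *value* is the pair (criterion, tie-breaker), ordered lexicographically. Given the data, the value has no atoms. The *score* of feature $j$ is $s_j=B_1\hat\eta_j+u_j$, where the $u_j$ are independent and uniform on $(0,1)$. The set $\hat S$ consists of the $N$ highest scores.

For finite measures, let $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is homogeneous, subadditive in the pair $(P,P')$, and at most $\|P-P'\|_1$. For probability measures it is at most $\mathrm{KL}(P\|P')$, and the total variation distance between their $B$-fold products is at most $\{B\,\mathrm{Hel}^2(P,P')\}^{1/2}$.

**Lemma 1.** Let $\mu'$ be an exchangeable law on the subsets of a set of size $p'$, and let $\nu\le\Lambda\mu'$ be a probability law. Let $I$ be a uniformly random $M$-tuple of distinct elements, and let $\nu^I$ be the law of $(\mathbb 1\{j\in S\})_{j\in I}$ for $S\sim\nu$. Let $\bar\nu$ be the exchangeable law on $\{0,1\}^M$ obtained by drawing $S\sim\nu$ and then $M$ independent $\mathrm{Bernoulli}(|S|/p')$ variables. Then

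$$\mathrm E_I\,\mathrm{Hel}^2(\nu^I,\bar\nu)\le\frac{\log\{\Lambda(p'+1)\}}{\lfloor p'/M\rfloor}.$$

*Proof.* Write $\nu=\sum_s\alpha_s\nu_s$ according to the size $s$. Let $\mathcal U_s$ be the uniform law on sets of size $s$, and let $\beta_s=\mathrm{Bernoulli}(s/p')$. The chain rule gives

$$\sum_s\alpha_s\mathrm{KL}(\nu_s\|\mathcal U_s)\le\mathrm{KL}(\nu\|\mu')\le\log\Lambda.$$

Since $s$ is a mode of $\mathrm{Bin}(p',s/p')$, we have $\mathcal U_s\le(p'+1)\beta_s^{\otimes p'}$. Hence $\sum_s\alpha_s\mathrm{KL}(\nu_s\|\beta_s^{\otimes p'})\le\log\{\Lambda(p'+1)\}$.

Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Applying this to $\lfloor p'/M\rfloor$ disjoint random $M$-tuples gives

$$\mathrm E_I\,\mathrm{KL}(\nu_s^I\|\beta_s^{\otimes M})\le\mathrm{KL}(\nu_s\|\beta_s^{\otimes p'})/\lfloor p'/M\rfloor.$$

Finally, $\mathrm{Hel}^2(\nu^I,\bar\nu)\le\sum_s\alpha_s\mathrm{KL}(\nu_s^I\|\beta_s^{\otimes M})$. ∎

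Fix $M$. Let $I$ consist of $h$ followed by $M-1$ distinct *comparators* drawn uniformly from $[p]\setminus(K\cup\{h\})$. By Assumption 2, for each $a\in K$ the tuple $I$ is uniform and independent of $(X_{-a},Y)$.

A group has *type 1* if some candidate contains feature 1, and *type 0* otherwise. Type 1 has probability $\theta\le\min(1,B_2q)$. The *outcome* of a group is its type together with the pattern of its winner on $I$. Let $P$ be the law of the outcome given the data and $I$.

**Step 1: decomposing the law of the winner.** For $J\subseteq K$, call the tickets with $S_t\cap K=J$ *class $J$*, and let $\mu_J$ be their conditional law. Classes of probability zero are ignored.

Fix $J\ne K$. On class $J$, the winner of a type 1 group has the sub-probability law $f(t)\mu_J(dt)$, where

$$f(t)=B_2\,\mu(\text{class }J)\,\mathrm P(\text{the other }B_2-1\text{ tickets are worse than }t\text{, and the group has type 1}).$$

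This function is nonincreasing in the value of $t$. It satisfies $f\le B_2$ and $\int f\,d\mu_J\le\theta$.

Let $R=\lceil d\log_2p\rceil$. Cut class $J$, in increasing order of value, into $2^R$ cells of equal $\mu_J$-measure. Let $f_i$ be the infimum of $f$ on cell $i$, and set $f_0=B_2$ and $f_{2^R+1}=0$. On cell $i$ we have $f_i\le f\le f_{i-1}$. Replacing $f$ by $f_i$ on each cell therefore leaves a remainder of mass at most $B_22^{-R}\le B_2q^d$. We also have $i2^{-R}f_i\le\theta$.

The resulting step function is $\sum_i(f_i-f_{i+1})\mathbb 1\{\text{cells }1,\dots,i\}$. As in the Rademacher–Menshov inequality, split each initial segment by its binary expansion into dyadic blocks

$$E_{l,u}=\{\text{cells }(u-1)2^l+1,\dots,u2^l\}.$$

The block $E_{l,u}$ occurs only for $i\ge u2^l$. Its total coefficient is thus at most $f_{u2^l}$, and its total mass is at most $2^{l-R}f_{u2^l}\le\theta/u$.

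Let $\nu_{J,l,u}$ be the law of $S_t\setminus K$ under $\mu_J(\cdot\mid E_{l,u})$. Apart from class $K$ and the remainders, the part of a type 1 winner outside $K$ has the law

$$\sum_{J\ne K}\sum_{l,u}\alpha_{J,l,u}\,\nu_{J,l,u},\qquad0\le\alpha_{J,l,u}\le\theta/u.\tag{6}$$

The weights may depend on all the data. However, $\nu_{J,l,u}$ is determined by $(X_{-a},Y)$ for any $a\in K\setminus J$, so it is independent of $I$. It is also at most $2^R$ times an exchangeable law.

**Step 2: symmetrizing the type 1 groups.** Define $\bar P$ to agree with $P$ on type 0. On type 1, replace each $\nu^I_{J,l,u}$ in (6) by $\bar\nu_{J,l,u}$, and give the zero pattern to class $K$ and to the remainders. The type 1 part of $\bar P$ is then exchangeable.

A winner of class $K$ meets $I$ with probability at most $MB_2q^d$. Moreover $\sum_{l,u}1/u=O(R^2)$. Lemma 1 and subadditivity give

$$\mathrm E\,\mathrm{Hel}^2(P,\bar P)=O\big(\theta\log^3p/p+B_2q^d\big)=o(1/B_1).$$

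We may therefore draw all $B_1$ outcomes from $\bar P$, at a cost of $o(1)$ in total variation.

**Step 3: the rank of $h$.** For $j\in I$, let $Z_j$ be the number of type 0 winners that contain $j$. The type 0 winners depend only on the tickets and $(X_{-1},Y)$, which are independent of $I$. So $(Z_j)_{j\in I}$ is exchangeable, and its law is unchanged under $\bar P$.

Work under $\bar P$, and condition on the data, $I$, the types and the type 0 patterns. The vector $(s_j-Z_j)_{j\in I}$ is then exchangeable. Suppose $Z_j\ge Z_h$. Swapping coordinates $j$ and $h$ of this vector shows that $j$ is at least as likely as $h$ to have the highest score in $I$. Consequently,

$$\mathrm P(h\text{ has the highest score in }I)\le\mathrm E\,\frac1{\#\{j\in I:Z_j\ge Z_h\}}+o(1)\le\frac{1+\log M}{M}+o(1).$$

If $h\in\hat S$, then either $h$ has the highest score in $I$ or some comparator is in $\hat S$. The latter has probability at most $MN/(p-d)\to0$. Letting $M\to\infty$ completes the proof. ∎

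### A.3 Proof of Corollary 1 and of the attainability claims

Part (i) follows from Theorem 2. For part (ii) with $B^*=p^2/D$, apply Theorem 1 and fix a table of seeds whose success probability is at least the average.

For the other case, let $\beta$ be the coefficient of $\prod_{j\in S^*}x_j$ in $\mathrm E(y\mid\boldsymbol x)$. Set $\mathrm{Cr}_n(S)=-1$ if $S$ contains a $d$-set $A$ with $n^{-1}\sum_iy_i\prod_{j\in A}x_{ij}>\beta/2$, and $\mathrm{Cr}_n(S)=0$ otherwise. In Examples 1–3, $S^*$ is the only $d$-set for which this statistic has nonzero mean. For $n\ge C\log p$, Hoeffding's inequality shows that w.h.p. $\mathrm{Cr}_n(S)=-\mathbb 1\{S\supseteq S^*\}$ for all $S$.

Take $B_2=\lceil1/\pi_d\rceil$. Each signal then lies in the winner with probability at least $1-e^{-1}$. By symmetry, each noise feature does so with probability at most $D/(p-d)\to0$. Hence $B_1=\lceil C\log p\rceil$ gives rank consistency. This proves part (ii) and the last claim of Remark 4.

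With $B_1=1$ and $N=D$, the same criterion succeeds whenever some candidate covers $S^*$. This proves the last claim of Remark 3. ∎

### A.4 Proof of Theorem 3

Recall that $m=d-1$. We need three lemmas. The first two also serve for Theorem 4.

Suppose that each of the columns $j_1,\dots,j_m$ has two versions. For $z\in\{0,1\}^m$, let $X^z$ use version $z_l$ of column $j_l$. Run RaSE on every $X^z$ with the same tickets and tie-breakers. Let $W(z)$ be the winning subspace of a given group, and let $|z|=\sum_lz_l$.

**Lemma 2.** If $\bigcup_zW(z)$ does not contain $\{j_1,\dots,j_m,j\}$, then $\sum_z(-1)^{|z|}\mathbb 1\{j\in W(z)\}=0$.

*Proof.* If the union omits $j$, every term is zero. Suppose it omits $j_l$, and let $z,z'$ differ only in coordinate $l$. Each of the two winning tickets has the same value under $X^z$ and $X^{z'}$, so the two tickets coincide. The terms cancel in pairs. ∎

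A *value function* assigns values to tickets as in Appendix A.2, except that it may disqualify some of them.

**Lemma 3.** Let $A$ be a random set of $d$ features. For $\ell$ in a fixed finite set, let $A_\ell\subseteq A$ and let $V_\ell$ be a random value function. Assume that these objects are jointly independent of the sampled tickets. Assume also that every ticket $t$ not disqualified by $V_\ell$ satisfies

$$\mathrm P(|S_t\cap A_\ell|\ge r\mid V_\ell)\le Cq^r,\qquad r=1,\dots,d.\tag{7}$$

(i) If $B_1q^d\to0$, then w.h.p. no group contains distinct tickets $t_1,\dots,t_s$ such that each $t_b$ is the best in the group under some $V_{\ell_b}$ and $\sum_b|S_{t_b}\cap A_{\ell_b}|\ge d$.

(ii) If $B_1B_2q^d\to0$, the same holds when one further ticket $t_0$, which need not be best, may add $|S_{t_0}\cap A|$ to the sum.

*Proof.* Let $\psi_\ell(t)$ be the $\mu$-measure of the qualified tickets that beat $t$ under $V_\ell$. Integrating over qualified tickets, define

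$$Z_{\ell,r}=B_2\int\mathbb 1\{|S_t\cap A_\ell|\ge r\}\exp\{-B_2\psi_\ell(t)/d\}\,\mu(dt).$$

Without the indicator this expression is at most $d$, because $\psi_\ell$ maps $\mu$ to Lebesgue measure on an interval starting at zero. By (7), $\mathrm EZ_{\ell,r}\le Cdq^r$. So for fixed $\Lambda\ge1$, all the bounds $Z_{\ell,r}\le\Lambda q^r$ hold outside an event of probability $O(1/\Lambda)$. Condition on $A$, the $A_\ell$ and the $V_\ell$, and assume these bounds.

If the event in (i) occurs, we may discard tickets and find positive integers $r_b$ with sum $d$ such that $|S_{t_b}\cap A_{\ell_b}|\ge r_b$. In particular $s\le d$. Given $t_1,\dots,t_s$, the probability that no other ticket beats any $t_b$ under $V_{\ell_b}$ is at most

$$\Big(1-\max_b\psi_{\ell_b}(t_b)\Big)^{B_2-s}\le\exp(d)\prod_b\exp\{-B_2\psi_{\ell_b}(t_b)/d\}.$$

There are at most $B_2^s$ choices of positions, so this configuration has probability at most $\exp(d)\prod_bZ_{\ell_b,r_b}$. The number of configurations is bounded. Hence one group has probability $O(\Lambda^dq^d)$. Take a union bound over the groups, let $p\to\infty$, and then let $\Lambda\to\infty$.

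For (ii), a retained ticket $t_0$ contributes the factor $B_2\mu(|S\cap A|\ge r_0)\le2^dB_2q^{r_0}$ in place of one $Z$. The bound for one group becomes $O(\Lambda^dB_2q^d)$. ∎

**Lemma 4 (Relative stability).** Let $\xi_j,\xi_j'$ be i.i.d. random elements, with $j$ ranging over a finite set whose size tends to infinity. Let $f$ be a random measurable real function of the array $(\xi_j)$. Let $j_1,j_2,\dots$ be sampled uniformly without replacement. Assume that the arrays, the function and the indices are independent.

Write $f_A$ for the value of $f$ after replacing $\xi_{j_l}$ by $\xi'_{j_l}$ for $l\in A$. Suppose that, for some fixed $m\ge1$, we have $\sum_{A\subseteq[m]}(-1)^{|A|}f_A=0$ w.h.p. Then for every fixed $A$ and $\varepsilon>0$,

$$\mathrm P(|f_A-f_\emptyset|>\varepsilon|f_\emptyset|)\to0.$$

*Proof.* For any $A$ and $l$, the pair $(f_A,f_{A\triangle\{l\}})$ has the law of $(f_\emptyset,f_{\{1\}})$. By changing one coordinate at a time, it suffices to treat $A=\{1\}$. We use induction on $m$, and the case $m=1$ is immediate.

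Let $m\ge2$. Regard $f_{\{1\}}-f_\emptyset$ as a random function of the coordinates other than $j_1$. It satisfies the hypothesis with $m-1$. Fix $M$ and put $a_l=f_{\{l\}}-f_\emptyset$. By the induction hypothesis and symmetry, w.h.p.

$$|f_{A\cup\{l\}}-f_A-a_l|\le|a_l|/2\qquad\text{for all }l\in[M]\text{ and }A\subseteq[M]\setminus\{l\}.\tag{8}$$

Fix values $(f_A)_{A\subseteq[M]}$ satisfying (8), and draw $l\in[M]$ and $A\subseteq[M]$ uniformly. The event $|f_{A\triangle\{l\}}-f_A|>\varepsilon|f_A|$ requires $a_l\ne0$ and $|f_A|<3|a_l|/(2\varepsilon)$.

Suppose that $|a_l|$ is the $r$-th largest of $|a_1|,\dots,|a_M|$. Fix $A$ outside the $r$ largest coordinates, and orient each of those coordinates by the sign of its increment. By (8), $f$ increases by at least $|a_l|/2$ along every upward edge of the resulting $r$-dimensional cube. The points at which $f$ lies in a half-open interval of length $|a_l|/2$ therefore form an antichain. By Sperner's theorem, they make up a fraction at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$ of the cube.

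The range $|f_A|<3|a_l|/(2\varepsilon)$ is covered by $\lceil6/\varepsilon\rceil$ such intervals. Averaging over $l$ gives

$$\limsup\mathrm P(|f_{\{1\}}-f_\emptyset|>\varepsilon|f_\emptyset|)\le\frac{\lceil6/\varepsilon\rceil}{M}\sum_{r=1}^Mr^{-1/2}\le\frac{2\lceil6/\varepsilon\rceil}{\sqrt M}.$$

Now let $M\to\infty$. ∎

We turn to the theorem. List $S^*$ in random order as $(h,j_1,\dots,j_m)$, and draw a comparator $i$ uniformly from $[p]\setminus S^*$. Let version 1 of column $j_l$ be the observed column, and let version 0 be an independent draw from its marginal law. Thus $X^{\mathbf 1}=X$. Put $F(z)=s_h(z)-s_i(z)$, which is almost surely nonzero.

We compare this experiment with the *null experiment*. There $Y$ has the same marginal law but is independent of all columns, versions and indices.

**Step 1: the null experiment.** Each $(X^z,Y)$ is independent of the indices. Let $V_z$ be the value function under $X^z$. Condition (7) holds with $A_\ell=A$, both for $A=\{h,j_1,\dots,j_m\}$ and for $A=\{i,j_1,\dots,j_m\}$. By Lemma 3(i), w.h.p. the winners $W(z)$ of no group jointly cover either set. Lemma 2 then gives, w.h.p.,

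$$\sum_z(-1)^{|z|}F(z)=0.\tag{9}$$

Apply Lemma 4 to $s_h-s_i$, regarded as a function of the columns other than $h$ and $i$. For every $z$ and $\varepsilon>0$,

$$\mathrm P(|F(z)-F(\mathbf 0)|>\varepsilon|F(\mathbf 0)|)\to0.\tag{10}$$

**Step 2: the actual experiment.** If $z\ne\mathbf 1$, the pair $(F(\mathbf 0),F(z))$ does not use some observed signal column. By Assumption 3, it has the same law as in the null experiment. So (10) remains true for $z\ne\mathbf 1$.

Let $\mathcal E$ be the event that no candidate covers $S^*$. For each $z$ and each of the $d$ signals $a$, let $V_{z,a}$ be the value function under $X^z$ that disqualifies the tickets containing $a$. It is determined by $a$ and $(X^z_{-a},Y)$. Given these, the other indices are uniform and distinct in $[p]\setminus\{a\}$. Hence (7) holds for the same two sets $A$.

On $\mathcal E$, every winner omits some signal $a$, and so it is best under some $V_{z,a}$. By Lemmas 3(i) and 2, identity (9) holds on $\mathcal E$, apart from an event of probability $o(1)$. It implies

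$$|F(\mathbf 1)-F(\mathbf 0)|\le\sum_{z\ne\mathbf 1}|F(z)-F(\mathbf 0)|.$$

Using (10) with $\varepsilon=2^{-d}$, we obtain

$$\mathrm P\big(\mathcal E,\ \operatorname{sign}F(\mathbf 1)\ne\operatorname{sign}F(\mathbf 0)\big)\to0.\tag{11}$$

**Step 3: the rank of $h$.** Let $R(z)$ be the number of features scored above $h$ under $X^z$. Since $i$ is uniform on $[p]\setminus S^*$, (11) gives

$$\mathrm E\big[|R(\mathbf 1)-R(\mathbf 0)|\,\mathbb 1_{\mathcal E}\big]=o(p).$$

The data $(X^{\mathbf 0},Y)$ are independent of $h$, so $R(\mathbf 0)$ is uniform on $\{0,\dots,p-1\}$. Therefore

$$\mathrm P(h\in\hat S,\ \mathcal E)=\mathrm P(R(\mathbf 1)<N,\ \mathcal E)\le N/p+o(1).$$

Adding $\mathrm P(\mathcal E^c)=1-(1-\pi_d)^{B_1B_2}$ completes the proof. ∎

### A.5 Proof of Theorem 4

We couple $2^m$ instances of the model so that success on all of them would force a nonzero alternating sum. This is the parity argument of Minsky and Papert (1969).

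Draw distinct uniform indices $j_1,\dots,j_m,h_0,h_1$. Give feature $j_l$ two versions $x_l^0$ and $x_l^1$, and let all predictors and versions be independent uniform signs. Write $h(z)=h_{|z|\bmod2}$. Generate $y\in\{\pm1\}$ with conditional mean

$$\beta\Big[\sum_{l=1}^m\prod_{b\le l}(x_b^0+x_b^1)+\sum_{z\in\{0,1\}^m}x_{h(z)}\prod_{l=1}^mx_l^{z_l}\Big].$$

Its absolute value is at most $3\cdot2^m\beta\le1$. Averaging over the unused versions shows that $(X^z,Y)$ follows Example 3 with signals $(j_1,\dots,j_m,h(z))$. In that instance, the other one of $h_0,h_1$ is a uniformly random noise index, independent of the data given the signals.

Fix $c\in\{0,1\}$ and the ordered list $A=(j_1,\dots,j_m,h_c)$. For $l\le m$, let $V_{z,l}$ be the value function under $X^z$ that disqualifies the tickets containing $j_l$. Let $A_{z,l}=\{j_{l+1},\dots,j_m,h_c\}$. Averaging out $x_{j_l}$ removes every term of order at least $l$ from the regression function. So, given $j_1,\dots,j_l$ and $(X^z_{-j_l},Y)$, the later indices are uniform, and (7) holds.

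Suppose that the winners of some group jointly cover $A$. Let $t_0$ be a winner that contains the longest initial segment of the list. Let $a\in A\setminus S_{t_0}$, and let $t$ be a winner containing $a$, say under $X^z$.

By the choice of $t_0$, the first entry of the list omitted by $t$ comes no later than $a$. That entry is not $a$ itself, so it is some $j_l$ preceding $a$. Thus $t$ is best under $V_{z,l}$, and $a\in S_t\cap A_{z,l}$. The index $l$ depends only on $t$. This produces the event of Lemma 3(ii), whose probability is $o(1)$.

Apply this for $c=0$ and $c=1$. By Lemma 2, w.h.p.

$$\sum_z(-1)^{|z|}\{s_{h_0}(z)-s_{h_1}(z)\}=0.$$

Hence, w.h.p., there is some $z$ for which the signal $h(z)$ is scored below the noise index. For a fixed $z$, this event has probability at most $\mathrm P(S^*\not\subseteq\hat S)+N/(p-d)$. A union bound gives

$$1-o(1)\le2^m\big\{\mathrm P(S^*\not\subseteq\hat S)+o(1)\big\},$$

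which is the claim. ∎
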